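# Necessary and Sufficient Conditions for Consistent Empirical Bayes Estimation of a Mixture Mean, with Applications to Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated or censored observations are drawn from a mixture whose mixing distribution $G$ need not be identifiable. The mean $\eta_G=\int\eta\,dG$ is estimated by plugging in a generalized maximum likelihood estimator (GMLE). Greenshtein (2025) proved that, in the truncated case, all such estimates are consistent, provided that some sequence of GMLEs converges to $G$. We remove this proviso and treat the censored case as well.

When there are finitely many outcomes, all of positive probability, we determine the limit points of the GMLEs. This gives a necessary and sufficient condition for consistency at each $G$, and the exact rate. For two models of nonresponse we then find the threshold for uniform consistency and sharp bounds on the worst-case error.

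## 1. Introduction

Let $\theta_1,\theta_2,\ldots$ be independent draws from an unknown distribution $G$ on $\Theta$. Given these, let $Y_i\sim f(y|\theta_i)$ independently. Unit $i$ responds when $Y_i$ falls in a known set $A$. For a bounded measurable function $\eta$, we wish to estimate
$$\eta_G=\int\eta\,dG$$
by $\eta_{\hat G}$, where $\hat G$ is a GMLE (Kiefer and Wolfowitz, 1956). Without identifiability there may be many GMLEs, and we ask when all of them give consistent estimates. The answer depends on $G$ as well as on $\eta$.

**Example 1.** Let $Y_i\sim B(2,\theta_i)$ be fully observed, and let $\eta(\theta)=|\theta-\frac12|$. The law of $Y_i$ determines two moments of $G$, and $\eta(\theta)$ has no unbiased estimator. Our results give the following.

- If $G$ is degenerate at $\frac12$, every GMLE is consistent for $\eta_G$. The largest error among the GMLEs has expectation of exact order $n^{-1/4}$.
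- If $G$ is uniform on $\{\frac14,\frac34\}$, then almost surely the limit points of the estimates fill the interval $[\frac18,\frac14]$.

Our starting point is Theorem 3 of Greenshtein (2025), referred to as (G25). It concerns truncated data and $\eta(\theta)=E(h(Y)|Y\in A,\theta)$, with $h$ bounded and continuous. Assumption 1 there requires densities that are uniformly continuous, dominated, and bounded away from zero and infinity on $A$. Assumption 3 there requires that some sequence of GMLEs converge weakly to $G$. The conclusion is that $\eta_{\hat G}\to\eta_G$ almost surely for every sequence of GMLEs. No rate or converse is given, and the censored likelihood is discussed only heuristically.

**Basic Definitions**

Let $k(z|\theta)\ge0$ be a jointly measurable kernel on a $\sigma$-finite measure space $(\mathcal Z,\mu)$. Assume that $w(\theta)=\int k(z|\theta)\,d\mu(z)$ satisfies $0<w_0\le w(\theta)\le1$. For a distribution $H$ on $\Theta$, put
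$$w_H=\int w\,dH,\qquad q_H(z)=\frac1{w_H}\int k(z|\theta)\,dH(\theta).$$
The recorded observations $Z_1,\ldots,Z_n$ are i.i.d. with density $q_G$. Their empirical distribution is $P_n$. Three kernels are of interest.

- *Censored case.* Here $\mathcal Z$ is $A$ together with an isolated point for nonresponse, which has probability $P_\theta(A^c)$. On $A$ we take $k=f$, so $w=1$.
- *Truncated case.* Here $\mathcal Z=A$, $k=f$ and $w(\theta)=P_\theta(A)$.
- *The truncated kernel of* (G25). Here $\mathcal Z=A$, $k=f^T=f/P_\theta(A)$ and $w=1$. The mixing distribution is then the law of $\theta$ among respondents.

Let $\Gamma^n$ be the set of GMLEs, that is, of maximizers of $\prod_iq_H(Z_i)$ over all $H$. The largest error and the largest disagreement among them are
$$D_n=\sup_{H\in\Gamma^n}|\eta_H-\eta_G|,\qquad W_n=\sup_{H,H'\in\Gamma^n}|\eta_H-\eta_{H'}|.$$
An empty supremum is taken to be zero.

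The *identified set* is $\mathcal I(G)=\{H:q_H=q_G\}$. The *identified interval* is $J(G)=\{\eta_H:H\in\mathcal I(G)\}$, and its length is $|J(G)|$. With $\|\cdot\|$ the $L^1(\mu)$ norm, the *modulus* at $G$ is
$$\omega(\epsilon)=\sup\{|\eta_H-\eta_G|:\ \|q_H-q_G\|\le\epsilon\}.$$
For a bounded function $h$ on $\mathcal Z$, write $E_Hh=\int hq_H\,d\mu$ and $\bar h(\theta)=\int h(z)k(z|\theta)\,d\mu(z)$. Thus $\int\bar h\,dH=w_HE_Hh$.

### 1.1 Earlier work: a brief review

Greenshtein and Ritov (2022) showed that $\eta_G$ need not be identified in Example 3 below. Greenshtein and Ritov (2026) continue (G25) and allow both truncation and censoring. For discrete observations, they obtain convergence in probability of the fitted density and of a class of functionals that are identified throughout the model. They also propose confidence intervals under partial identification. Scheid et al. (2026) study inference on the endpoints of $J(G)$ in discrete choice models, under a nondegeneracy condition that excludes the boundary of the model. Our results include the boundary, where $\eta_G$ can be identified at a particular $G$ without being identified everywhere.

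Several tools below are known. The likelihood inequality in Lemma 1 goes back to Pfanzagl (1988) and van de Geer (1993). The modulus and its dual follow Donoho and Liu (1991) and Polyanskiy and Wu (2019). The local Gaussian approximation behind Lemma 2 is that of Chernoff (1954).

Chebyshev polynomials were used by Wu and Yang (2019) for support size, and by Davezies, D'Haultfœuille and Laage (2021) for partially identified means. Vinayak et al. (2019) bounded their Bernstein coefficients and found a transition at about $\log n$ trials in the estimation of a binomial mixing distribution. Section 5 builds on these ideas.

### 1.2 Overview and further preliminaries

The main result is Theorem 3. With finitely many outcomes, all of positive probability, it shows that these three properties are equivalent at each $G$:

- all GMLEs are consistent for $\eta_G$;
- all GMLEs asymptotically agree about $\eta_G$;
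- $\eta_G$ is identified at $G$.

It also shows that $ED_n$ has exact order $\omega(n^{-1/2})$, and it characterizes when this order is $n^{-1/2}$. The new step is that every member of $\mathcal I(G)$ is approached by *exact* maximizers of the likelihood infinitely often, even on the boundary of the model.

We repeatedly use the following identity, valid for $0\le t\le1$:
$$(1-t)q_H+tq_{H'}=q_{(1-s)H+sH'},\qquad s=\frac{t/w_{H'}}{(1-t)/w_H+t/w_{H'}}\in[w_0t,\ t/w_0].\tag{1}$$
In particular, the set $C$ of all densities $q_H$ is convex.

We also use Le Cam's two-point inequality. For any estimator, the larger of its mean absolute errors under $H$ and $H'$ is at least $\frac12|\eta_H-\eta_{H'}|(1-\tau)$, where $\tau$ is the total variation distance between the two laws of the sample.

**Structure of the paper.** Section 2 finds the limit points of the GMLEs. Section 3 treats consistency, first on general sample spaces, where Assumption 3 of (G25) is removed, and then on finite ones. Section 4 applies the criteria to stratified sampling. Section 5 gives bounds that are uniform in $G$.

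### 1.3 Examples

In both examples $\theta=(\pi,p)\in[a,1]\times[0,1]$, where $0<a\le\frac12$, and $\eta(\theta)=p$. The observation is $(N,X)$, and $N=0$ denotes nonresponse. This outcome is recorded in the censored case and lost in the truncated case.

**Example 2** (repeated attempts; Greenshtein and Itskov, 2018). A person is contacted at most $K$ times, and each attempt succeeds independently with probability $\pi$. Let $N$ be the index of the first success. The answer $X$ is Bernoulli$(p)$, independently of $N$ given $\theta$.

**Example 3** (small strata; Greenshtein and Ritov, 2022). Of $K$ people sampled in a stratum, $N\sim B(K,\pi)$ respond. Given $N$, the number of positive answers is $X\sim B(N,p)$.

## 2. On the Limit Points and the Asymptotic Uniqueness of $\eta_{\hat G}$

### 2.1 Assumptions

**Assumption A.** $\mathcal Z$ is a separable metric space. At each point of $\mathcal Z$, the densities $k(\cdot|\theta)/w(\theta)$, $\theta\in\Theta$, are bounded and equicontinuous.

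This is automatic for discrete observations. It also follows from Assumption 1 of (G25), for each of the three kernels, because there $P_\theta(A)\ge\mu(A)\inf f>0$.

**Assumption B.** $\mathcal Z$ is finite, with counting measure, and $\Theta$ is a compact metric space. The functions $\eta$ and $k(z|\cdot)$ are continuous, and $q_G(z)>0$ for all $z$.

Assumption B implies Assumption A. It also makes $q_H$ and $\eta_H$ continuous on the weakly compact set of all $H$, so GMLEs exist.

### 2.2 The fitted density

Put $e_n=\sup_{H\in\Gamma^n}\|q_H-q_G\|$, so that $D_n\le\omega(e_n)$.

**Lemma 1.** *Under Assumption A, $e_n\to0$ almost surely. If $\mathcal Z$ has $d$ points, then $Ee_n\le\sqrt{8d/n}$ for every $G$.*

*Proof.* Write $q=q_G$, and put
$$\phi_H=\frac{2q_H}{q_H+q},\qquad\Delta_H=\int\frac{(q_H-q)^2}{q_H+q}\,d\mu.$$
Then $E_G\phi_H=1-\Delta_H/2$. By Cauchy–Schwarz, $\|q_H-q\|^2\le2\Delta_H$.

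Let $H\in\Gamma^n$. Since $(q_H+q)/2\in C$, we have $0\le\int\log\phi_H\,dP_n\le\int\phi_H\,dP_n-1$. Therefore
$$\tfrac12\Delta_H\le\int\phi_H\,dP_n-E_G\phi_H.\tag{2}$$

Each $q_H$ is a mixture of the densities in Assumption A. Hence the functions $\phi_H$, which lie in $[0,2]$, are equicontinuous at each point of the open set $\{q>0\}$. On a separable metric space, empirical measures converge weakly almost surely (Varadarajan, 1958). Weak convergence is uniform over any uniformly bounded, pointwise equicontinuous class (Ranga Rao, 1962). Thus the right side of (2) tends to zero uniformly in $H$.

In the finite case let $\chi_n^2=\sum_{q(z)>0}(P_n(z)-q(z))^2/q(z)$. The right side of (2) equals $\sum_z(P_n-q)(\phi_H-1)$, which is at most $\chi_n\sqrt{\Delta_H}$. Hence $e_n\le\sqrt8\,\chi_n$. Finally, $E\chi_n^2\le d/n$. ∎

### 2.3 Finite support

**Lemma 2.** *Let Assumption B hold and fix $0<\lambda\le1$. Let $x_n\in C$ be nonrandom, with $\|x_n-q_G\|=O(n^{-1/2})$. There are events $F_n$, determined by $P_n$, with $\liminf P(F_n)>0$ and the following property. On $F_n$, for every $H$ with $q_H=x_n$, there is a GMLE of the form*
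$$(1-s)H+sH',\qquad s\le\lambda/\sqrt n.$$

*Proof.* If $C$ is a single point, every distribution is a GMLE. Otherwise write $q=q_G$, and let $V$ be the linear span of $C-q$. The coordinates of each $v\in V$ sum to zero. We use the inner product $\langle u,v\rangle=\sum_zu(z)v(z)/q(z)$.

We first maximize the likelihood over $q+V$, ignoring the constraint of lying in $C$. For a vector of frequencies $y$, the score equations for $x\in q+V$ are
$$\sum_z\frac{y(z)v(z)}{x(z)}=0\qquad\text{for all }v\in V.$$
They hold at $y=x=q$. At that point their derivatives in $y$ and in $x$ are $\langle\cdot,v\rangle$ and $-\langle\cdot,v\rangle$. By the implicit function theorem there is a smooth positive solution $x(y)$ for $y$ near $q$. Its derivative at $q$ is the orthogonal projection onto $V$.

Put $\tilde q_n=x(P_n)$, which is defined with probability tending to one. By concavity, $\tilde q_n$ maximizes the likelihood over the nonnegative vectors in $q+V$, and these include $C$. The limit law of $\sqrt n(P_n-q)$ is standard Gaussian on $\{u:\sum_z u(z)=0\}$ for our inner product. Hence $\sqrt n(\tilde q_n-q)$ converges in law to a standard Gaussian vector in $V$.

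The convex set $C$ has nonempty interior in $q+V$. Choose $x_*$ and an open ball $U\subset V$ with $x_*+U\subset C$. Put $t=w_0\lambda/\sqrt n$ and
$$F_n=\{\tilde q_n\in(1-t)x_n+t(x_*+U)\}.$$
This is the event that $\sqrt n(\tilde q_n-q)$ lies in the ball $w_0\lambda U$ translated by
$$\sqrt n(x_n-q)+w_0\lambda(x_*-x_n).$$
These translation vectors are bounded. Along any subsequence on which they converge, the translated balls eventually contain a fixed open ball, which has positive Gaussian probability. Thus $\liminf P(F_n)>0$.

On $F_n$ we have $\tilde q_n=(1-t)q_H+tq_{H'}$ for some $H'$. By (1), $\tilde q_n$ is the density generated by $(1-s)H+sH'$, with $s\le\lambda/\sqrt n$. This distribution is therefore a GMLE. ∎

**Theorem 1.** *Under Assumption B, the following hold almost surely.*

*i) The set of all weak subsequential limits of sequences $\hat G^n\in\Gamma^n$ is exactly $\mathcal I(G)$. For infinitely many $n$, every member of $\mathcal I(G)$ is within total variation distance $n^{-1/2}$ of a GMLE.*

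*ii) $\limsup W_n=|J(G)|$ and $\limsup D_n=\omega(0)$.*

*Proof.* By Lemma 1 and the continuity of $q_H$, every limit point lies in $\mathcal I(G)$.

Apply Lemma 2 with $x_n=q_G$ and $\lambda=1$. The event that $F_n$ occurs infinitely often has probability at least $\limsup P(F_n)>0$. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law. This proves i). Part ii) follows from i), weak compactness and the continuity of $\eta_H$. ∎

Thus, under Assumption B, the convergence postulated in Assumption 3 of (G25) always holds along a random subsequence.

### 2.4 Infinite support

On an infinite sample space, both Theorem 1 and Assumption 3 of (G25) can fail.

**Example 4.** Let $\mathcal Z=[0,1]$ and $\Theta=[1,2]\cup\{3\}$. Put
$$k(z|\theta)=\frac{e^{\theta z}}{\int_0^1e^{\theta y}dy}\quad(1\le\theta\le2),\qquad k(z|3)=\int_1^2k(z|\theta)\,d\theta.$$
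For a GMLE $\hat G$, let $g(\theta)=n^{-1}\sum_ik(Z_i|\theta)/q_{\hat G}(Z_i)$. Differentiating the likelihood toward the point mass $\delta_\theta$ gives $g\le1$. Also $\int g\,d\hat G=1$.

If $\hat G\{3\}>0$, then $1=g(3)=\int_1^2g$, so $g=1$ on $[1,2]$. A measure carried by $Z_1,\ldots,Z_n$ would then have the same Laplace transform as Lebesgue measure on $[0,1]$, which is impossible. Hence no GMLE charges the point $3$. There are two consequences.

- If $G=\delta_3$ and $\eta(\theta)=E_\theta Z$, then Assumption 1 of (G25) holds and its Assumption 3 fails. Corollary 1 below still gives consistency.
- If $G$ is uniform on $[1,2]$ and $\eta$ is the indicator of $\{3\}$, then $D_n=0$ although $J(G)=[0,1]$.

## 3. Convergence of $\eta_{\hat G}$ to $\eta_G$, the Truncated and Censored Cases

### 3.1 Arbitrary support

A *bracket* is a pair of bounded functions $h_-,h_+$ on $\mathcal Z$ such that
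$$\bar h_-(\theta)\le\eta(\theta)-\eta_G\le\bar h_+(\theta)\qquad\text{for all }\theta.$$
Its *width* is $E_G(h_+-h_-)$.

**Lemma 3.** *If there is a bracket of width $\alpha$, then for some $M$ we have $\omega(\epsilon)\le\alpha+M\epsilon$ for all $\epsilon\ge0$. Conversely, this inequality implies that there is a bracket of width $2\alpha/w_0$.*

*Proof.* Integrating a bracket against $G$ gives $E_Gh_-\le0\le E_Gh_+$, so $E_Gh_+\le\alpha$. Integrating it against $H$ gives
$$\eta_H-\eta_G\le w_HE_Hh_+\le\alpha+\|h_+\|_\infty\|q_H-q_G\|.$$
The lower bound is symmetric.

For the converse, consider the points $(q_H-q_G,\ (\eta_H-\eta_G)/w_H)$ in $L^1(\mu)\times\mathbb R$. They form a convex set, because the weights in (1) apply to the second coordinate too. This set is disjoint from the open convex set
$$\{(u,y):y>(\alpha+M\|u\|)/w_0\}.$$
Separate the two sets by a closed hyperplane. The hyperplane is not vertical, since the open set projects onto all of $L^1(\mu)$. Hence there is a bounded $g$ such that
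$$(\eta_H-\eta_G)/w_H\le\alpha/w_0+E_Hg-E_Gg\qquad\text{for all }H.$$
Put $h_+=g-E_Gg+\alpha/w_0$. Taking $H=\delta_\theta$ gives $\eta-\eta_G\le\bar h_+$, and $E_Gh_+=\alpha/w_0$. The same argument for $-\eta$ gives $h_-$. ∎

**Theorem 2.** *Under Assumption A:*

*i) $\limsup D_n\le\omega(0+)$ almost surely.*

*ii) $\omega(0+)=0$ if and only if there are brackets of arbitrarily small width.*

*iii) There are distributions $H_n$ with $\|q_{H_n}-q_G\|\le n^{-2}$ such that every estimator has mean absolute error at least $\frac12\omega(0+)-o(1)$ under $G$ or under $H_n$.*

*Proof.* Part i) follows from $D_n\le\omega(e_n)$ and Lemma 1.

Since $\omega$ is bounded and nondecreasing, $\omega(0+)=0$ holds exactly when, for each $\alpha>0$, there is an $M$ with $\omega(\epsilon)\le\alpha+M\epsilon$ for all $\epsilon$. Lemma 3 now gives ii).

For iii), choose $H_n$ at the stated distance with $|\eta_{H_n}-\eta_G|\ge\omega(0+)-1/n$. The two laws of the sample are within total variation distance $1/n$, and the two-point inequality applies. ∎

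So all GMLEs are consistent at $G$ whenever any estimator is consistent uniformly over these shrinking neighborhoods of $G$.

**Corollary 1.** *Suppose that $f^T$ satisfies Assumption A, and that the data have density $\int f^T(y|\theta)\,dG(\theta)$. Let $\eta(\theta)=E(h(Y)|Y\in A,\theta)$, with $h$ bounded and measurable. Then $D_n\to0$ almost surely.*

*Proof.* The functions $h_-=h_+=h-\eta_G$ form a bracket of width zero. ∎

This is Theorem 3 of (G25) without its Assumption 3. The positive lower bound on the densities, the integrable envelope, and continuity in $\theta$ and of $h$ are also removed.

**Remark.** In Corollary 1, $G$ is the law of $\theta$ among respondents. It is the population law reweighted by $P_\theta(A)$, as noted by Greenshtein and Ritov (2022, 2026). The limit is therefore $E(h(Y)|Y\in A)$, which is also the limit of the respondents' average. The population mean requires one of the first two kernels of Section 1. These are the kernels used in Sections 4 and 5.

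### 3.2 Finite support

Let $S(G)$ be the set of points that are atoms of at least one $H\in\mathcal I(G)$. In the theory of moment problems this set is called the core variety (Blekherman and Fialkow, 2020).

**Theorem 3.** *Let Assumption B hold.*

*i) $ED_n\asymp\omega(n^{-1/2})$ as $n\to\infty$, and*
$$\liminf_nP\big(D_n\ge\tfrac12\omega(n^{-1/2})\big)>0.$$
*No estimator has mean absolute error of smaller order uniformly over $\{H:\|q_H-q_G\|\le n^{-1/2}\}$.*

*ii) The following are equivalent:*

- *(a) $D_n\to0$ almost surely;*
- *(b) $W_n\to0$ in probability;*
- *(c) $J(G)=\{\eta_G\}$;*
- *(d) there is a function $h$ with $\eta(\theta)-\eta_G=\bar h(\theta)$ for all $\theta\in S(G)$.*

*iii) $D_n=O_P(n^{-1/2})$ if and only if there is a bracket of width zero.*

*Proof.* i) Mixing any $H$ with $G$ as in (1) gives
$$\omega(t\epsilon)\ge w_0t\,\omega(\epsilon),\qquad0\le t\le1.\tag{3}$$
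Hence $D_n\le\omega(e_n)\le w_0^{-1}(1+\sqrt n\,e_n)\,\omega(n^{-1/2})$. Lemma 1 gives the upper bound on $ED_n$.

By compactness, some $H_n$ attains the supremum defining $\omega(n^{-1/2})$. Apply Lemma 2 with $x_n=q_{H_n}$ and $\lambda=w_0/8$. Every $H$ satisfies $|\eta_H-\eta_G|\le\omega(2)$. Therefore, on $F_n$,
$$D_n\ge\omega(n^{-1/2})-\frac{w_0}{4\sqrt n}\,\omega(2)\ge\tfrac12\omega(n^{-1/2}).$$
The last step is (3) with $\epsilon=2$ and $t=1/(2\sqrt n)$.

The Kullback–Leibler divergence of the sample law under $H_n$ from that under $G$ is at most
$$n\sum_z\frac{(q_{H_n}(z)-q_G(z))^2}{q_G(z)}\le\frac1{\min_zq_G(z)}.$$
Their total variation distance is thus bounded away from one. The two-point inequality gives the last assertion.

ii) Since $W_n\le2D_n$, (a) implies (b). On the events $F_n$ of Lemma 2 with $x_n=q_G$, we have $W_n\ge|J(G)|-4\omega(2)/\sqrt n$. So (b) implies (c). By Theorem 1, (c) implies (a).

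Assume (d), and let $H\in\mathcal I(G)$. By Carathéodory's theorem, some finitely supported distribution gives the same integrals as $H$ to $\eta$ and to every $k(z|\cdot)$. It belongs to $\mathcal I(G)$, so its atoms lie in $S(G)$. Integrating (d) against it gives $\eta_H-\eta_G=w_HE_Gh$. The case $H=G$ shows that $E_Gh=0$, and (c) follows.

Assume (c). Suppose that $\sum_jc_jk(\cdot|\theta_j)=0$ for finitely many $\theta_j\in S(G)$. Since $\mathcal I(G)$ is convex, it contains an $H$ with an atom at each $\theta_j$. For small $t>0$, the measure $H+t\sum_jc_j\delta_{\theta_j}$ is positive, and its normalization lies in $\mathcal I(G)$. By (c),
$$\sum_jc_j(\eta(\theta_j)-\eta_G)=0.$$
Thus the assignment $k(\cdot|\theta)\mapsto\eta(\theta)-\eta_G$, $\theta\in S(G)$, extends to a linear functional on $\mathbb R^{\mathcal Z}$. This is (d).

iii) By i), $D_n=O_P(n^{-1/2})$ if and only if $\omega(n^{-1/2})=O(n^{-1/2})$. Since $\omega$ is bounded and nondecreasing, this means that $\omega(\epsilon)\le M\epsilon$ for some $M$ and all $\epsilon$. Apply Lemma 3 with $\alpha=0$. ∎

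Condition (d) is the exact counterpart of the unbiasedness condition in Assumption 1 of (G25). Unbiasedness is needed under the kernel of the recorded data, and only on $S(G)$.

## 4. The Stratified Example

In Example 3, put $u=\pi p$ and $v=\pi(1-p)$. The cell probabilities are multiples of $u^iv^j(1-u-v)^{K-i-j}$. In the censored case, the functions $\bar h$ are therefore exactly the polynomials in $(u,v)$ of degree at most $K$. In the truncated case, they are those polynomials that also vanish at the origin.

**Corollary 2.** *In Example 3, suppose that all cells have positive probability under $G$.*

*i) If $\pi$ takes at most $K/2$ values in the censored case, or at most $(K-1)/2$ values in the truncated case, then $ED_n\asymp n^{-1/2}$. The conditional law of $p$ given $\pi$ is unrestricted.*

*ii) If $K\ge2$, $p$ equals a constant $p_0\in(0,1)$, and the support of $\pi$ has more than $K$ points, then $ED_n\asymp n^{-1/4}$.*

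*iii) If the support of $G$ contains an open subset of the plane, then $\limsup W_n>0$ almost surely.*

*Proof.* i) Let $R(\pi)=\prod_j(1-\pi/\pi_j)^2$, where the $\pi_j$ are the values of $\pi$. In the censored and truncated cases respectively, the functions
$$(p-\eta_G)(1-R)\pm R,\qquad(p-\eta_G)(1-R)\pm\pi R/a$$
are of the form $\bar h_\pm$ and give a bracket of width zero. Lemma 3 and (3) yield $\omega(\epsilon)\asymp\epsilon$, and Theorem 3 applies. Polynomial brackets of this kind appear in Lee and Weidner (2021).

ii) We have $\pi^2(p-p_0)^2=\bar h$ for some $h$ with $E_Gh=0$. Thus
$$a^2(\eta_H-p_0)^2\le\int\bar h\,dH\le\|h\|_\infty\|q_H-q_G\|,$$
so $\omega(\epsilon)=O(\sqrt\epsilon)$.

Let $r(\pi)$ be the residual from projecting the constant $1$ on $\pi,\ldots,\pi^K$ in $L^2(G)$. It is a polynomial of degree at most $K$ with $r(0)=1$. Hence $\int r\,dG=\int r^2dG>0$. For small $t$, let $H_t$ be the law of $(\pi,p_0+tr(\pi))$.

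By orthogonality, the integral of $\pi^jp^i$ changes by $O(t^2)$ for $1\le j\le K$. So $\|q_{H_t}-q_G\|=O(t^2)$, while $\eta_{H_t}-\eta_G=t\int r\,dG$. Therefore $\omega(\epsilon)\asymp\sqrt\epsilon$.

iii) Let $r$ be the residual from projecting $p-\eta_G$ on the functions $\bar h$ in $L^2(G)$. If $r=0$ almost everywhere, then the polynomial identity $p-\eta_G=\bar h$ holds on an open set, and hence at $\pi=0$. This is impossible, since $\bar h$ does not depend on $p$ there.

For small $t>0$, the distribution proportional to $(1+tr)\,dG$ lies in $\mathcal I(G)$. It changes the mean of $p$, because $\int(p-\eta_G)r\,dG=\int r^2dG>0$. Apply Theorem 1. ∎

The mixing distributions in Table 1 of (G25) fall under i), which accounts for the accuracy reported there. Those in its Table 2 fall under iii).

The proof of iii) is unchanged when $\Theta$ is a closed rectangle inside $(0,1)^2$, where Assumption 1 of (G25) holds. Hence the censored analogues of the uniqueness and consistency results of (G25) are false in general.

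## 5. Worst-Case Error and the Number of Attempts

Although $\eta_G$ is often unidentified, the error of every GMLE can be small uniformly in $G$. In Examples 2 and 3, define the minimax risk and the worst-case GMLE risk by
$$\mathcal R_n=\inf_{\hat\eta}\sup_GE|\hat\eta-\eta_G|,\qquad\mathcal D_n=\sup_GED_n.$$
Clearly $\mathcal R_n\le\mathcal D_n$. We allow $a$ and $K$ to depend on $n$. Put
$$\gamma=\log\frac{1+\sqrt a}{1-\sqrt a},\qquad\Lambda(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s).$$
Then $\cosh\gamma=(1+a)/(1-a)$ and $2\sqrt a\le\gamma\le\min(2,3\sqrt a)$. On $[0,1]$, the function $\Lambda(s)=\sup_{\sigma\ge0}(s\sigma-\log\cosh\sigma)$ is convex, and $s^2/2\le\Lambda(s)\le s\log2$.

Let $m_n$ be the largest real $m\in[0,K]$ with $K\Lambda(m/K)\le\frac12\log n$. Thus
$$\min(K,\log_4n)\le m_n\le\min(K,\sqrt{K\log n}).\tag{4}$$

**Theorem 4.** *Consider either the truncated or the censored case, and let $\log K=o(\log n)$.*

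*i) In both examples,*
$$\mathcal D_n\to0\iff\mathcal R_n\to0\iff aK\min(K,\log n)\to\infty.$$

*ii) In both examples, if $K\le(\log n)/20$, then*
$$\mathcal R_n=\frac{1+o(1)}{2\cosh(\gamma K)},\qquad\mathcal D_n\le\frac{1+o(1)}{\cosh(\gamma K)}.$$
*For fixed $a$ and $K$, $\mathcal D_n\to1/\cosh(\gamma K)$.*

*iii) In Example 3, if $aK=o(\log n)$, then for each $\epsilon\in(0,1)$ and all large $n$,*
$$\frac{1-\epsilon}{2\cosh((1+\epsilon)\gamma m_n)}\le\mathcal R_n\le\frac{1+\epsilon}{2\cosh((1-\epsilon)\gamma m_n)},\qquad\mathcal D_n\le\frac{1+\epsilon}{\cosh((1-\epsilon)\gamma m_n)}.$$

For instance, with $a=0.1$ and $K=5$ the probability of nonresponse can be $0.59$, but the limit of $\mathcal D_n$ is about $0.076$. In iii), if $\gamma m_n\to c<\infty$, then $\mathcal R_n\to1/(2\cosh c)$.

The proof needs three lemmas. Let $T_m$ be the Chebyshev polynomial of degree $m$, and put
$$Q_m(\pi)=T_m\Big(\frac{1+a-2\pi}{1-a}\Big),\qquad\beta_j(\pi)=\binom Kj\pi^j(1-\pi)^{K-j}.$$
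Then $|Q_m|\le1$ on $[a,1]$ and $Q_m(0)=\cosh(\gamma m)$. Also $\beta_j(j/K)\ge1/(K+1)$, because $j$ is a mode of $B(K,j/K)$. The number of cells is $d\le3K^2$.

### 5.1 Upper bounds

Call $(\delta,M)$ *attainable* if there is a function $b(N)$ with $b(0)=0$, $|b|\le M$ and $|1-\bar b(\pi)|\le\delta$ on $[a,1]$.

**Lemma 4.** *If $(\delta,M)$ is attainable, then for all $G$ and $H$,*
$$|\eta_H-\eta_G|\le\delta+M\|q_H-q_G\|.\tag{5}$$
*Consequently,*
$$\mathcal D_n\le\delta+M\sqrt{8d/n},\qquad\mathcal R_n\le\delta/2+2(M^2d/n)^{1/4}.$$

*Proof.* For (5) we may assume that $t=\eta_H-\eta_G>\delta$. Let $y=2p-1$, and write $\int y\,dH=s+t$ and $\int y\,dG=s-t$. Since $|s|\le1-t$, there is a $c\in[-1,1]$ with $s=c(1-t^2)$. In particular $cs\ge0$.

For $N>0$, let $\hat y=2X-1$ in Example 2 and $\hat y=2X/N-1$ in Example 3. Put $h=(\hat y-c)b(N)$, with $h=0$ when $N=0$. Then $|h|\le2M$ and $\bar h=(y-c)\bar b$. Using $|y-c|\le1-cy$, we get
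$$\int\bar h\,dH\ge(s+t-c)-\delta(1-cs-ct)\ge(t-\delta)(1-ct),$$
$$\int\bar h\,dG\le(s-t-c)+\delta(1-cs+ct)\le-(t-\delta)(1+ct).$$
The first bound is nonnegative and the second is nonpositive. Both therefore remain valid when the left sides are divided by $w_H\le1$ and $w_G\le1$. Hence
$$2(t-\delta)\le E_Hh-E_Gh\le2M\|q_H-q_G\|,$$
which is (5). The bound on $\mathcal D_n$ follows from Lemma 1.

For $\mathcal R_n$, use the midpoint of the range of $\eta_H$ over $\{H:\|q_H-P_n\|\le r\}$, or $\frac12$ if this set is empty. If the set contains $G$, the error is at most $\delta/2+Mr$ by (5). Otherwise the error is at most one, and by Markov's inequality this case has probability at most $\sqrt{d/n}/r$. Minimize the sum over $r$. ∎

**Lemma 5.** *Let $1\le m\le K$ be an integer. The following pairs are attainable.*

*i) In both examples, $M=10^m$ and $\delta=1/\cosh\sqrt{\min(m^2,aKm)}$. If $m=K$, one may take $\delta=1/\cosh(\gamma K)$.*

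*ii) In Example 3, $M=1+(K+1)e^{K\Lambda(m/K)+4aK}$ and $\delta=1/\cosh(\gamma m)$.*

*Proof.* i) Let $l=\lfloor K/m\rfloor$, $x=(1-\pi)^l$ and $a'=\min\{\frac12,1-(1-a)^l\}$. Define
$$R(x)=\delta'\,T_m\Big(\frac{2x}{1-a'}-1\Big)=\sum_{j=0}^m\rho_jx^j,\qquad\frac1{\delta'}=T_m\Big(\frac{1+a'}{1-a'}\Big).$$
Then $R(1)=1$, and $|R(x)|\le\delta'$ for $\pi\in[a,1]$. The roots of $R$ are positive, so its coefficients alternate in sign. Thus $\sum_j|\rho_j|=|R(-1)|\le T_m(5)\le10^m$.

For $0\le i\le K$, let $b_i(N)=1\{1\le N\le i\}$ in Example 2, and $b_i(N)=1-\binom{K-N}i/\binom Ki$ in Example 3. In both cases $0\le b_i\le1$, $b_i(0)=0$ and $\bar b_i=1-(1-\pi)^i$. So $b=\sum_j\rho_jb_{jl}$ satisfies $1-\bar b=R(x)$ and $|b|\le10^m$.

Finally, $a'\ge\frac12\min(1,al)$ and $l\ge K/(2m)$. Therefore
$$1/\delta'\ge\cosh(2m\sqrt{a'})\ge\cosh\sqrt{\min(m^2,aKm)}.$$
If $m=K$, then $a'=a$.

ii) Consider the homogeneous polynomial $F(u,v)=(u+v)^KT_m\big(\frac{v-u}{u+v}\big)$. For complex $u$ and $v$, put $\zeta_\pm=\sqrt v\pm i\sqrt u$. Then
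$$F=\tfrac12\big(\zeta_+^{K+m}\zeta_-^{K-m}+\zeta_+^{K-m}\zeta_-^{K+m}\big),\qquad|\zeta_+|^2+|\zeta_-|^2=2(|u|+|v|).$$
Maximizing the modulus of each product under this constraint gives
$$|F(u,v)|\le e^{K\Lambda(m/K)}(|u|+|v|)^K.$$

Define the numbers $r_j$ by
$$F\Big(x-\frac{ay}{1-a},\frac y{1-a}\Big)=\sum_{j=0}^Kr_j\binom Kjx^jy^{K-j}.$$
At $(x,y)=(\pi,1-\pi)$ this reads $Q_m=\sum_jr_j\beta_j$. In particular $r_0=\cosh(\gamma m)$.

Since $(1+a)/(1-a)\le e^{4a}$, the left side has modulus at most $e^{K\Lambda(m/K)+4aK}(|x|+|y|)^K$. Cauchy's estimate on $|x|=j/K$, $|y|=1-j/K$ gives
$$|r_j|\,\beta_j(j/K)\le e^{K\Lambda(m/K)+4aK}.$$
Take $b(N)=1-r_N/r_0$. ∎

### 5.2 Lower bounds

**Lemma 6.** *In Example 3, let $1\le m\le K$ be an integer. There are distributions $G_0$ and $G_1$, with the same law of $\pi$ and with $p\in\{0,1\}$, such that $\eta_{G_1}-\eta_{G_0}=1/\cosh(\gamma m)$ and*
$$\sum_z\Big|\int k(z|\theta)\,d(G_1-G_0)\Big|\le8\sum_{m<j\le K}e^{j\gamma-K\Lambda(j/K)}.\tag{6}$$

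*Proof.* Let $a=x_0<\cdots<x_m=1$ be the points where $Q_m(x_i)=(-1)^i$, and let $\ell_i$ be their Lagrange polynomials. The sign of $\ell_i(0)$ is $(-1)^i$. Put $c=1/Q_m(0)$ and $\nu=c\sum_i\ell_i(0)\delta_{x_i}$. Then
$$\int g\,d\nu=c\,g(0)\qquad\text{for every polynomial }g\text{ of degree at most }m.\tag{7}$$
Taking $g=Q_m$ shows that $|\nu|$ is a probability measure. Taking $g=1$ shows that $\nu$ has total mass $c$. Define
$$G_1=\nu^+\otimes\delta_1+\nu^-\otimes\delta_0,\qquad G_0=\nu^+\otimes\delta_0+\nu^-\otimes\delta_1.$$
Their means of $p$ differ by $c$. The left side of (6) equals $2\int g\,d\nu$, where $g=\sum_{i=1}^K\epsilon_i\beta_i$ and $\epsilon_i$ is the sign of $\int\beta_i\,d\nu$.

Expand $g=\sum_{j=0}^Kg_jQ_j$. Substitute $\pi=a+(1-a)u$ and $u=\sin^2(t/2)$, so that $Q_j=\cos jt$. A $B(K,\pi)$ variable arises from a $B(K,u)$ variable by turning each failure into a success with probability $a$. Hence $g=\sum_{i=0}^K\epsilon_i'\beta_i(u)$ with $|\epsilon_i'|\le1$.

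For complex $t$ with imaginary part $\sigma$, it follows that
$$|g|\le(|u|+|1-u|)^K=\cosh^K\sigma.$$
Shifting the contour in the Fourier integral for $g_j$ gives
$$|g_j|\le2\inf_{\sigma\ge0}e^{-j\sigma}\cosh^K\sigma=2e^{-K\Lambda(j/K)}.$$
By (7) and $g(0)=0$,
$$\int g\,d\nu=\sum_{j>m}g_j\Big(\int Q_j\,d\nu-c\,Q_j(0)\Big).$$
Each term in parentheses has modulus at most $1+\cosh(j\gamma)\le2e^{j\gamma}$. This proves (6). ∎

### 5.3 Proof of Theorem 4

Order the $K$ people of a stratum at random, and report the position and answer of the first respondent. This turns an observation from Example 3 into one from Example 2, and it preserves nonresponse. So lower bounds on $\mathcal R_n$ for Example 3 also hold for Example 2. In particular, Lemma 6 with $m=K$ gives, in both examples,
$$q_{G_0}=q_{G_1},\qquad\mathcal R_n\ge\frac1{2\cosh(\gamma K)}.\tag{8}$$

*Part ii).* Use Lemma 5 i) with $m=K$. Then $M\le n^{0.116}$ and $d=n^{o(1)}$, so both remainder terms in Lemma 4 are $O(n^{-0.19})$. They are negligible against $1/\cosh(\gamma K)\ge n^{-0.1}$. With (8), this proves the displayed assertions.

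Now fix $a$ and $K$. Choose $G_*$ with $q_{G_*}$ in the relative interior of $C$. For $0<s<1$, put $H_j=(1-s)G_j+sG_*$, with $G_0,G_1$ as in (8). Then $q=q_{H_0}=q_{H_1}$ lies in the relative interior of $C$.

Take $H_0$ as the true distribution. For each $t\in(0,1)$, the set $(1-t)q+tC$ is a neighborhood of $q$ in $C$. By Lemma 1, it contains the fitted density with probability tending to one. On that event, (1) gives a GMLE within total variation distance $t/w_0$ of $H_1$. Hence
$$\liminf\mathcal D_n\ge\frac{1-s}{\cosh(\gamma K)}-\frac t{w_0}.$$
Let $s$ and $t$ tend to zero.

*Part iii), upper bounds.* Take $m=\lceil(1-\epsilon)m_n\rceil$. For large $n$,
$$K\Lambda(m/K)\le(1-\epsilon/2)\tfrac12\log n.$$
Indeed, if $m_n\ge2/\epsilon$, then $m\le(1-\epsilon/2)m_n$ and convexity applies. Otherwise the left side is at most $(1+2/\epsilon)\log2$.

Lemma 5 ii) thus gives $M\le n^{1/2-\epsilon/4+o(1)}$. Both remainder terms in Lemma 4 are then at most $n^{-\epsilon/8+o(1)}$. They are negligible, because (4) gives $\gamma m_n\le3\sqrt{aK\log n}=o(\log n)$.

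*Part iii), lower bound.* Take $m=\min(K,\lfloor(1+\epsilon)m_n\rfloor)$, which is at least one for $n\ge4$. If $m=K$, use (8).

Otherwise $K\Lambda(m_n/K)=\frac12\log n$. For $m<j\le K$, convexity and $\Lambda(s)\ge s^2/2$ give
$$K\Lambda(j/K)\ge\frac{1+\epsilon}2\log n,\qquad\frac{j\gamma}{K\Lambda(j/K)}\le6\sqrt{\frac{aK}{\log n}}\to0.$$
So the right side of (6) is at most $n^{-(1+\epsilon)/2+o(1)}$.

We add a common component to keep the cell probabilities from being too small. Let $G_*$ give mass $1/(2K)$ to each point $(\max(a,i/K),p)$, for $1\le i\le K$ and $p\in\{0,1\}$, counted with multiplicity. Put $H_j=(1-\epsilon/2)G_j+(\epsilon/2)G_*$.

For $i<aK$ we have $\beta_i(a)\ge\beta_0(a)=(1-a)^K$. Hence each cell $z$ with $N\ge1$ and $X\in\{0,N\}$ satisfies
$$\int k(z|\theta)\,dH_0\ge\rho:=\frac{\epsilon(1-a)^K}{4K(K+1)}=n^{-o(1)}.$$
The densities $q_{H_0}$ and $q_{H_1}$ agree on all other cells, and $w_{H_0}=w_{H_1}\ge\rho$. By (6), their chi-square divergence is at most
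$$\rho^{-2}n^{-1-\epsilon+o(1)}=o(1/n).$$
The total variation distance between the two laws of the sample therefore tends to zero. Since $\eta_{H_1}-\eta_{H_0}=(1-\epsilon/2)/\cosh(\gamma m)$, the two-point inequality gives the bound.

*Part i).* Suppose that $aK\min(K,\log n)\to\infty$. Take $m=\min(K,\lfloor(\log n)/20\rfloor)$ in Lemma 5 i). Then $m\to\infty$, $aKm\to\infty$ and $M\le n^{0.116}$. Lemma 4 gives $\mathcal D_n\to0$, and hence $\mathcal R_n\to0$.

Conversely, suppose that $aK\min(K,\log n)$ is bounded along a subsequence. Along it $aK$ is bounded, and so is $\gamma m_n$ by (4). The lower bound in iii), which holds in both examples, keeps $\mathcal R_n$ away from zero. ∎

**Remark.** Theorem 4 does not cover strata whose size is a power of $n$. Outside the range of ii), it leaves the exact exponent undetermined in Example 2, and in Example 3 when $aK$ is of order $\log n$.
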